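# A Sharp Trade-off between Accuracy and Conditioning for Radial Kernel Interpolation on Cubic Grids

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm ALKIA-X approximates a model predictive control law by radial kernel interpolation on cubic grids. It keeps all covariance matrices well-conditioned by subdividing the domain. We determine how accurate interpolation on a single grid can be if the kernel is chosen optimally and the spectral condition number may not exceed $\overline\kappa$.

Consider a grid of spacing $\Delta$ in $[0,1]^n$, and measure the worst-case uniform error on $[1/4,3/4]^n$ over the unit ball of the Sobolev space $H^{\nu+n/2}$, $\nu>0$. For $\overline\kappa$ above a constant that depends only on $n$, the smallest error has order $\Delta^\nu$ if $n\le3$, and order $\Delta^\nu+1/\overline\kappa$ if $n\ge4$. The lower bound persists under ridge regularization and under subtraction of a trend from a space of fixed dimension. It disappears after an arbitrarily small, suitably chosen stretching of the grid.

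For integrable scale mixtures of Gaussians on the infinite grid, we find the exact trade-off. In dimension four, every such kernel interpolates the constant function $1$ with an error equal to the reciprocal of its condition number.

# 1 Introduction

This section poses the question, reviews earlier work, and summarizes the results.

## 1.1 Motivation

Tokmak's thesis [1], later developed in [2], replaces a model predictive control (MPC) law $f$ by a kernel interpolant with uniform error at most $\overline\epsilon$. The kernel is radial and the samples lie on cubic grids. For numerical reliability, the condition numbers of the covariance matrices must stay below a fixed bound $\overline\kappa$.

These requirements conflict [1, Section 4.1]. Refining the grid ruins the conditioning, and shrinking the length scale ruins the error bound. ALKIA-X therefore splits the domain, rescales the kernel, and subtracts the mean of the data on each sub-domain. The resulting sample bound is $\mathcal O(\overline\epsilon^{\,-n})$ [1, Theorem 4], and it does not improve with the smoothness of $f$.

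The thesis compares two kernels and leaves other choices open [1, Section 6.1]. We ask whether a better radial kernel can remove the conflict. The answer is yes for $n\le3$ and no for $n\ge4$.

## 1.2 Related Work

**Accuracy and conditioning.** Schaback's uncertainty relation [3], [4, Chapter 12] bounds the squared power function from below by the smallest eigenvalue of a covariance matrix. It concerns the unit ball of the kernel's own reproducing kernel Hilbert space (RKHS), which changes with the kernel. It does not bound the error on a fixed class of smooth functions. Recent work studies the conditioning of rescaled kernels [5], optimal shape parameters for Sobolev kernels [6], and lower bounds in terms of the Matérn length scale [7]. We know of no earlier lower bound in terms of the condition number that holds for all radial kernels on a fixed smoothness class.

**Saturation.** If the length scale is proportional to the grid spacing, convergence is governed by the Strang–Fix conditions [8], [9, Chapter 4]. Gaussians violate them, so their error saturates [10], [11]. Compactly supported radial functions in several variables also violate them [12]. In contrast, band-limited radial kernels can reproduce polynomials on infinite grids [13]. Our upper bounds use this known mechanism.

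**Theta functions.** Baxter [14] used theta functions to locate the extreme eigenvalues for Gaussian mixtures on grids, and we use this idea in Section 5. Our Lemma 1 is classical. It is the lattice form of Jacobi's identity $\theta_3^4=\theta_2^4+\theta_4^4$ [15, Chapter 4]. Its use as a link between error and conditioning appears to be new.

## 1.3 Contributions

Let $E(\Delta,\overline\kappa)$ be the smallest worst-case error on the inner cube $[1/4,3/4]^n$, over the unit ball of $H^{\nu+n/2}$, among radial kernels with spectral condition number at most $\overline\kappa$ (cf. (2.2)). Theorems 1 and 2 show that, for all $\overline\kappa\ge\kappa_0(n)$,

$$
E(\Delta,\overline\kappa)\asymp
\begin{cases}\Delta^\nu,& n\le3,\\ \Delta^\nu+1/\overline\kappa,& n\ge4,\end{cases}\tag{1.1}
$$

with constants that depend only on $n$ and $\nu$.

For $n\le3$, a bounded condition number is thus compatible with $\mathcal O(\overline\epsilon^{\,-n/\nu})$ samples, provided that the samples cover a margin around the region of interest. For the parameters $n=2$ and $\nu=3/2$ of [1], the exponent drops from $2$ to $4/3$. For $n\ge4$, worst-case accuracy $\overline\epsilon$ on one grid forces a condition number of order at least $1/\overline\epsilon$, however many samples are taken.

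Theorem 3 gives exact constants on the infinite grid. Among integrable Gaussian mixtures with a given condition number, the squared-exponential (SE) kernel has the smallest saturation error for $n\le3$ and the largest for $n\ge5$. For $n=4$, all of them tie.

Theorem 4 shows that the obstruction is arithmetic. It vanishes in every dimension if the squared length scales of the coordinates are linearly independent over $\mathbb Q$.

## 1.4 Outline

Section 2 fixes the setting. Section 3 proves the lower bound, and Section 4 constructs kernels that attain it. Section 5 derives the exact trade-off. Section 6 treats unequal length scales, and Section 7 concludes.

# 2 Background on Kernel Interpolation

This section collects notation and standard facts from [4] and [9].

Let $\mathcal X=[0,1]^n$ and $\mathcal X^\circ=[1/4,3/4]^n$. For $M\ge2$ samples per axis, put $\Delta=1/(M-1)$, $X=\mathcal X\cap\Delta\mathbb Z^n$, and $N=M^n$. The Euclidean norm is $|\cdot|$. We write a kernel as a function of the difference of its arguments. Its covariance matrix, covariance vector, and interpolant are

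$$
K_X=(k(z-z'))_{z,z'\in X},\qquad k_X(x)=(k(x-z))_{z\in X},\qquad If(x)=f_X^\top K_X^{-1}k_X(x),\tag{2.1}
$$

where $f_X=(f(z))_{z\in X}$.

We use the spectral condition number $\operatorname{cond}(K_X)=\lambda_{\max}/\lambda_{\min}$. It is at most the $\infty$-norm condition number used in [1], so our lower bounds also hold for the latter. Multiplying $k$ by a positive constant changes neither $If$ nor the condition number.

**Assumption 1.** *The kernel is radial, $k(u)=\widetilde k(|u|)$, and strictly positive definite on $\mathbb R^n$. The function $\widetilde k$ is continuous and nonincreasing, and $\widetilde k(0)=1$.*

These are the conditions of [1, Assumption 1], imposed on $\mathbb R^n$. The length scale is part of $\widetilde k$.

The Fourier transform is $\hat g(\omega)=\int g(x)e^{-2\pi i\langle\omega,x\rangle}dx$. Fix $\nu>0$. For $f:\mathcal X\to\mathbb R$, let $\|f\|_\nu^2$ be the minimum of $\int(1+|\omega|^2)^{\nu+n/2}|\hat g(\omega)|^2d\omega$ over all extensions $g$ of $f$. This norm is equivalent to the RKHS norm of a fixed Matérn kernel of smoothness $\nu$. We define

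$$
E(\Delta,\overline\kappa)=\inf_k\ \sup_{\|f\|_\nu\le1}\ \sup_{x\in\mathcal X^\circ}|f(x)-If(x)|.\tag{2.2}
$$

The infimum runs over all kernels that satisfy Assumption 1 and $\operatorname{cond}(K_X)\le\overline\kappa$. In particular, the kernel may depend on $\Delta$ and $\overline\kappa$.

If $k$ is even and absolutely summable over $\mathbb Z^n$, its *symbol* is

$$
\Lambda(\omega)=\sum_{z\in\mathbb Z^n}k(z)e^{-2\pi i\langle\omega,z\rangle}.\tag{2.3}
$$

By Parseval's identity, the covariance matrix of the scaled kernel $k(\cdot/\Delta)$ has its eigenvalues in $[\min\Lambda,\max\Lambda]$. The extreme eigenvalues tend to these endpoints as $M\to\infty$. For Schwartz functions, Poisson summation gives $\Lambda(\omega)=\sum_{j\in\mathbb Z^n}\hat k(\omega+j)$.

Constants $c,C>0$ may change from line to line and never depend on $\Delta$.

# 3 A Lower Bound for All Radial Kernels

Section 3.1 presents a symmetry of the cubic grid that exists from dimension four on. Section 3.2 turns it into an error bound on finite grids.

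## 3.1 A Reflection of the Cubic Grid

For $n\ge4$, let

$$
\sigma=(\tfrac12,\tfrac12,\tfrac12,\tfrac12,0,\dots,0),\qquad \chi(z)=(-1)^{z_1+z_2+z_3+z_4}\quad(z\in\mathbb Z^n).
$$

The point $\sigma$ is the center of a four-dimensional face of a grid cell. Its distance from the origin equals the edge length.

**Lemma 1.** *Let $n\ge4$. If $g$ is radial and absolutely summable over $\mathbb Z^n$ and $\mathbb Z^n+\sigma$, then*

$$
\sum_{z\in\mathbb Z^n}g(z)-\sum_{y\in\mathbb Z^n+\sigma}g(y)=\sum_{z\in\mathbb Z^n}\chi(z)g(z).\tag{3.1}
$$

*Proof.* The sum $m(x)=x_1+x_2+x_3+x_4$ is an integer on both sets. Call a point odd or even according to its parity.

Since $|\sigma|=1$, the map $x\mapsto x-m(x)\sigma$ is an orthogonal reflection. It changes the sign of $m$, and it exchanges the odd points of $\mathbb Z^n$ with the odd points of $\mathbb Z^n+\sigma$. Changing the sign of the first coordinate exchanges the odd and the even points of $\mathbb Z^n+\sigma$.

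Hence the sum of $g$ over $\mathbb Z^n+\sigma$ is twice its sum over the odd points of $\mathbb Z^n$. This is (3.1). ∎

For $g=k$, the left side of (3.1) measures how far the sum of all kernel translates is from being constant. The right side is the eigenvalue that belongs to the checkerboard pattern $\chi$. Accuracy requires this number to be small, while good conditioning requires it to be large.

## 3.2 Theoretical Analysis

The next theorem needs no continuity, monotonicity, or decay of the kernel. It also allows a trend $p$ to be subtracted before interpolation and added back afterwards.

**Theorem 1.** *Let $k$ be a radial function with $|k|\le k(0)=1$ such that $K_X$ is positive definite. Let $V$ be a space of functions on $\mathcal X$ of dimension at most $J$. There is a smooth $f$ with $\|f\|_\nu\le1$ such that, for every $p\in V$,*

$$
\sup_{x\in\mathcal X^\circ\setminus X}\big|f(x)-p(x)-I(f-p)(x)\big|\ \ge\
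\begin{cases}c\,\Delta^\nu,& n\le3,\\[2pt] c\,\big(\Delta^\nu+1/\operatorname{cond}(K_X)\big),& n\ge4.\end{cases}\tag{3.2}
$$

*The constant $c>0$ depends only on $n$, $\nu$, and $J$.*

*Proof.* All constants in this proof depend only on $n,\nu,J$.

**Part 1: The term $\Delta^\nu$.** This is the usual bump argument. The set $\mathcal X^\circ$ contains an open cube of edge $\Delta/4$ without samples. Place in it $J+1$ scaled copies of a fixed smooth bump, with disjoint supports, radii proportional to $\Delta$, and centers $x_0,\dots,x_J$. If their height is $c_1\Delta^\nu$ with $c_1$ small, every signed sum $f$ of the bumps has $\|f\|_\nu\le1$ and $If=0$.

Choose $a\in\mathbb R^{J+1}\setminus\{0\}$ with $\sum_ia_i(p-Ip)(x_i)=0$ for all $p\in V$, and give bump $i$ the sign of $a_i$. Then

$$
\sum_ia_i\big(f-p-I(f-p)\big)(x_i)=c_1\Delta^\nu\sum_i|a_i|.
$$

So the error is at least $c_1\Delta^\nu$. From now on, let $n\ge4$.

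**Part 2: A smooth ground truth with known interpolant.** Put $G=\Delta\mathbb Z^n$ and $Y=G+\Delta\sigma$. Fix a $(J+1)$-dimensional space of smooth functions that are radial about the center of $\mathcal X$ and supported within distance $1/4$ of it. This space contains a function $\varphi$ with $\|\varphi\|_{L^2}=1$ and

$$
\sum_{y\in Y}\varphi(y)(p-Ip)(y)=0\qquad\forall p\in V.\tag{3.3}
$$

Since the space is fixed, each derivative of $\varphi$ is bounded by a constant. Define

$$
f(x)=\sum_{u\in G}k(u)\varphi(x-u),\qquad x\in\mathcal X.
$$

The sum is finite, so $f$ is smooth. For $z\in X$ and $\xi\in[0,\Delta]^n$ with $z+\xi\in\mathcal X$,

$$
\partial^\alpha f(z+\xi)=\sum_{z'\in X}k(z-z')\,\partial^\alpha\varphi(z'+\xi),\tag{3.4}
$$

because $z'\in G$ and $z'+\xi\in\mathcal X^\circ$ imply $z'\in X$. Taking $\alpha=0$ and $\xi=0$ gives $f_X=K_X\varphi_X$, and therefore

$$
If(x)=\sum_{z\in X}\varphi(z)k(x-z).\tag{3.5}
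$$

Next, square (3.4), sum over $z$, and integrate over $\xi$. This gives $\|\partial^\alpha f\|_{L^2(\mathcal X)}\le\lambda_{\max}\|\partial^\alpha\varphi\|_{L^2}$ for every $\alpha$. The Sobolev extension theorem for the cube now yields

$$
\|f\|_\nu\le C\lambda_{\max}.\tag{3.6}
$$

**Part 3: The error on $Y$.** Let $Q=\Delta^n\sum_{y\in Y}\varphi(y)(f-If)(y)$. By the definition of $f$ and (3.5),

$$
Q=\Big(\sum_{u\in G}-\sum_{u\in Y}\Big)\,k(u)\,\Delta^n\sum_{y\in Y}\varphi(y)\varphi(y-u).
$$

The function $\Phi(u)=\int\varphi(x)\varphi(x-u)\,dx$ is radial about the origin. Poisson summation and the derivative bounds on $\varphi$ give, uniformly in $u,t\in\mathbb R^n$,

$$
\Delta^n\sum_{y\in G+t}\varphi(y)\varphi(y-u)=\Phi(u)+\mathcal O(\Delta^{n+\nu}).\tag{3.7}
$$

The sum and $\Phi(u)$ both vanish for $|u|>1/2$. Thus only $\mathcal O(\Delta^{-n})$ values of $u$ contribute to $Q$, each with $|k(u)|\le1$. Applying (3.7), and then Lemma 1 to the radial function $(k\Phi)(\Delta\,\cdot)$, we obtain

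$$
Q=\sum_{u\in G}\chi(u/\Delta)\,k(u)\Phi(u)+\mathcal O(\Delta^\nu).\tag{3.8}
$$

Define $v\in\mathbb R^X$ by $v_z=\chi(z/\Delta)\varphi(z)$. Since $\chi(z)\chi(z-u)=\chi(u)$,

$$
\Delta^nv^\top K_Xv=\sum_{u\in G}\chi(u/\Delta)\,k(u)\,\Delta^n\sum_{z\in G}\varphi(z)\varphi(z-u)\overset{(3.7),(3.8)}=Q+\mathcal O(\Delta^\nu).
$$

Moreover, $\Delta^nv^\top v=1+\mathcal O(\Delta^\nu)$ by (3.7). As $K_X$ has unit diagonal, $\lambda_{\min}\le1\le\lambda_{\max}$. Hence

$$
Q\ge\lambda_{\min}-C\Delta^\nu.\tag{3.9}
$$

**Part 4: Conclusion.** By (3.3), replacing $f$ by $f-p$ does not change $Q$. The points that enter $Q$ lie in $\mathcal X^\circ\setminus X$, and $\Delta^n\sum_{y\in Y}|\varphi(y)|\le C$. After dividing $f$ by the right side of (3.6), we therefore have a function of norm at most one whose error is at least

$$
c_2/\operatorname{cond}(K_X)-C_2\Delta^\nu
$$

for every $p\in V$. If $c_2/\operatorname{cond}(K_X)\ge2C_2\Delta^\nu$, this function satisfies (3.2). Otherwise, the function from Part 1 does. ∎

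**Remark 1.** Taking $V$ to be the constants covers the mean shift of [1]. Taking polynomials of fixed degree covers universal kriging. Kernel ridge regression with parameter $\gamma>0$ is covered as well. Off the grid, it coincides with interpolation by the radial function $(k+\gamma\mathbf 1_{\{0\}})/(1+\gamma)$, so (3.2) holds with $\operatorname{cond}(K_X+\gamma\mathbb I_N)$.

# 4 Kernels that Attain the Lower Bound

Section 4.1 constructs decreasing band-limited kernels. Section 4.2 bounds the error on a finite grid in terms of the symbol, and Section 4.3 completes the proof of (1.1).

## 4.1 Decreasing Band-limited Kernels

Let $\Psi=\psi(|\cdot|)$ be a nonzero, nonnegative, smooth radial function with compact support in $\mathbb R^{n+2}$. Let $b=\widetilde b(|\cdot|)$ be the Schwartz function on $\mathbb R^n$ with $\hat b(\omega)=\psi(|\omega|)$. It is strictly positive definite, because $\hat b$ is nonnegative and positive on an open set. The recurrence for radial Fourier transforms [16] states that

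$$
\widetilde b\,'(r)=-2\pi r\,\hat\Psi(x)\qquad\text{for }x\in\mathbb R^{n+2},\ |x|=r.\tag{4.1}
$$

So if $\hat\Psi\ge0$, then $b/b(0)$ satisfies Assumption 1.

**Lemma 2.** *For every $R>0$, there is a Schwartz kernel $b_R$ that satisfies Assumption 1, with $\hat b_R(\omega)>0$ for $|\omega|<R$ and $\hat b_R(\omega)=0$ otherwise. For every multi-index $\alpha$ and every $\vartheta\in(0,1)$,*

$$
|\partial^\alpha\hat b_R|\le C_{\alpha,\vartheta,R}\ \hat b_R^{\,1-\vartheta}.\tag{4.2}
$$

*Proof.* Let $\beta\ge0$ be smooth and radially nonincreasing on $\mathbb R^{n+2}$, and positive exactly on the open ball of radius $R/2$. Put $\Psi=\beta*\beta$, scaled so that $b(0)=1$. Then $\hat\Psi=\hat\beta^2\ge0$ up to this scaling, and $\psi$ is positive exactly on $[0,R)$.

The profile $\psi$ is nonincreasing. Indeed, $\beta$ is a mixture of indicators of centered balls, and the overlap of two balls decreases with the distance of their centers.

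For $|\omega|\le R/2$, (4.2) holds because $\hat b_R$ is bounded below. For $r=|\omega|>R/2$, we apply the Landau–Kolmogorov inequality [17, Chapter 2] on $[r,\infty)$:

$$
\|\psi^{(j)}\|_\infty\le C_{j,l}\,\|\psi\|_\infty^{1-j/l}\,\|\psi^{(l)}\|_\infty^{j/l},\qquad 0\le j<l.
$$

On this half-line, $\|\psi\|_\infty=\psi(r)$. Choosing $l>|\alpha|/\vartheta$ and using the chain rule gives (4.2). ∎

## 4.2 Guaranteed Error Bounds

Fix the integer $A=\lceil2n+4\nu\rceil$.

**Proposition 1.** *Let $k$ be a real, even Schwartz function with $\hat k\ge0$ and symbol $\Lambda$. Let $1\le B\le\Delta^{-\nu}$, $\eta\ge0$, and $\rho>0$. Suppose that*

1. *$1\le\Lambda\le C_0B$,*
2. *$1-\hat k(\omega)/\Lambda(\omega)\le\eta$ for $|\omega|\le\rho$,*
3. *$\|\partial^\alpha(\hat k/\Lambda)\|_{L^1}\le C_1B^2$ for $|\alpha|\le A$.*

*Then the kernel $k(\cdot/\Delta)$ satisfies $\operatorname{cond}(K_X)\le C_0B$ and*

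$$
\sup_{\mathcal X^\circ}|f-If|\le C(\eta+\Delta^\nu)\|f\|_\nu,
$$

*where $C$ depends only on $n,\nu,\rho,C_0,C_1$.*

*Proof.* The bound on the condition number follows from condition 1. Extend $f$ to $\mathbb R^n$ with the same norm.

**Part 1: The infinite grid.** Define the Schwartz function $\mathcal L$ by $\hat{\mathcal L}=\hat k/\Lambda$, and put

$$
I_\infty f(x)=\sum_{z\in\Delta\mathbb Z^n}f(z)\,w_z(x),\qquad w_z(x)=\mathcal L\big((x-z)/\Delta\big).
$$

For $e_\omega(x)=e^{2\pi i\langle\omega,x\rangle}$, Poisson summation gives $I_\infty e_\omega=\sum_j\hat{\mathcal L}(\Delta\omega+j)\,e_{\omega+j/\Delta}$. The coefficients are nonnegative and sum to one, so $|e_\omega-I_\infty e_\omega|\le2(1-\hat{\mathcal L}(\Delta\omega))$. Fourier inversion, condition 2, and the Cauchy–Schwarz inequality yield

$$
|f-I_\infty f|\le2\eta\int|\hat f|+2\int_{|\omega|>\rho/\Delta}|\hat f|\le C(\eta+\Delta^\nu)\|f\|_\nu.\tag{4.3}
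$$

**Part 2: The finite grid.** Fix $x\in\mathcal X^\circ$. Condition 3 gives $|\mathcal L(u)|\le CB^2(1+|u|)^{-A}$. Grid points outside $X$ are at distance at least $1/4$ from $x$, so

$$
T:=\sum_{z\in\Delta\mathbb Z^n\setminus X}|w_z(x)|\le CB^2\Delta^{A-n}.
$$

The identity $\hat k=\Lambda\hat{\mathcal L}$ implies

$$
k\big((x-z')/\Delta\big)=\sum_{z\in\Delta\mathbb Z^n}k\big((z-z')/\Delta\big)\,w_z(x)\qquad\forall z'\in X.
$$

Let $v=K_X^{-1}k_X(x)$ and $w=(w_z(x))_{z\in X}$. Since $|k|\le k(0)\le\max\Lambda$, every entry of $K_X(v-w)$ is at most $C_0BT$ in absolute value. Using $\lambda_{\min}\ge1$ and $N\le(2/\Delta)^n$, we get

$$
\|v-w\|_1+T\le(NC_0B+1)\,T\le CB^3\Delta^{A-2n}\le C\Delta^\nu.
$$

Hence $|If(x)-I_\infty f(x)|\le C\Delta^\nu\|f\|_\infty\le C\Delta^\nu\|f\|_\nu$. Together with (4.3), this proves the claim. ∎

## 4.3 Theoretical Analysis

**Theorem 2.** *There is a constant $\kappa_0$, depending only on $n$, such that (1.1) holds for all $\nu>0$, $M\ge2$, and $\overline\kappa\ge\kappa_0$. For $n\le3$, the upper bound is attained by $b_{9/10}(\cdot/\Delta)$ for all $\nu$ at once.*

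*Proof.* The lower bounds are Theorem 1 with $V=\{0\}$.

**Part 1: $n\le3$.** Every $\omega$ has an integer translate of norm at most $\sqrt n/2<9/10$. The symbol of $b_{9/10}$ is therefore positive, and a fixed multiple $k$ of this kernel has $\Lambda\ge1$.

If $|\omega|\le1/10$ and $j\ne0$, then $|\omega+j|\ge9/10$. Thus $\Lambda(\omega)=\hat k(\omega)$ for these $\omega$. Finally, $\hat k/\Lambda$ is smooth with compact support. Proposition 1 applies with $B=1$ and $\eta=0$, and we take $\kappa_0=\max\Lambda$.

**Part 2: $n\ge4$.** Let $b=b_{1/2}$, with symbol $\Lambda_b$. Let $g$ be a fixed multiple of $e^{-\pi|x|^2}$ whose symbol satisfies $\Lambda_g\ge1$. For $1\le B\le\Delta^{-\nu}$, put

$$
k=Bb+g,\qquad\Lambda=B\Lambda_b+\Lambda_g.
$$

After normalization, $k$ satisfies Assumption 1. Condition 1 holds with $C_0$ depending only on $n$.

For $|\omega|\le1/4$, we have $\Lambda-\hat k=\Lambda_g-\hat g\le C$ and $\Lambda\ge cB$. So condition 2 holds with $\eta=C/B$.

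To verify condition 3, take $\vartheta=1/A$ in (4.2). At each point, at most one integer translate of $\hat b$ is nonzero. For $|\alpha|\le A$, this gives

$$
|\partial^\alpha\Lambda|\le CB^\vartheta(B\Lambda_b)^{1-\vartheta}+C\le CB^\vartheta\Lambda.
$$

Each derivative of $1/\Lambda$ of order at most $A$ is a fixed linear combination of terms $\Lambda^{-1}\prod_{i=1}^l(\partial^{\alpha_i}\Lambda/\Lambda)$ with $l\le A$. It is therefore bounded by $CB$. Since $\|\partial^\alpha\hat k\|_{L^1}\le CB$, the Leibniz rule gives condition 3.

Now set $\kappa_0=C_0$ and $B=\min\{\overline\kappa/C_0,\Delta^{-\nu}\}$. By Proposition 1, the condition number is at most $\overline\kappa$ and the error is at most $C(1/\overline\kappa+\Delta^\nu)\|f\|_\nu$. ∎

# 5 The Exact Trade-off for a Fixed Kernel

In this section, the kernel is $k(\cdot/\Delta)$, where $k$ is fixed, integrable, and satisfies Assumption 1. Section 5.1 defines the saturation error and shows that it affects every nonzero continuous ground truth. Section 5.2 relates it to the condition number.

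## 5.1 Saturation Error

Monotonicity and integrability imply that $k\ge0$ and that $S(\xi)=\sum_{z\in\mathbb Z^n}k(z+\xi)$ converges uniformly on $[0,1]^n$. The interpolant of the constant $1$ on $\mathbb Z^n$ is $S/S(0)$. We define

$$
s=\max_\xi\Big|1-\frac{S(\xi)}{S(0)}\Big|,\qquad\kappa_\infty=\frac{\max\Lambda}{\min\Lambda}=\lim_{M\to\infty}\operatorname{cond}(K_X)\in[1,\infty].
$$

**Proposition 2.** *If $\kappa_\infty<\infty$, then every continuous $f:\mathcal X\to\mathbb R$ satisfies*

$$
\liminf_{M\to\infty}\ \sup_{\mathcal X}|f-If|\ge s\,\max_{\mathcal X}|f|.
$$

*Proof.* Equip $\mathbb R^X$ with the norm $\|v\|^2=\Delta^n\sum_zv_z^2$. Let $K_\xi$ have the entries $k((z-z')/\Delta+\xi)$. Its row and column sums are at most $S(\xi)$, and so is its operator norm. With $f$ extended by zero,

$$
\big(K_\xi f_X-S(\xi)f_X\big)_z=\sum_{u\in\mathbb Z^n}k(u+\xi)\big(f(z-\Delta u)-f(z)\big).
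$$

For each fixed $u$, the last factor is uniformly bounded and tends to zero in $\|\cdot\|$. Dominated convergence gives $\|K_\xi f_X-S(\xi)f_X\|\to0$.

The matrices $K_X^{-1}=K_0^{-1}$ are uniformly bounded, so $\|K_X^{-1}f_X-f_X/S(0)\|\to0$. Applying $K_\xi$ gives

$$
\Big\|\big(If(z+\Delta\xi)\big)_{z\in X}-\frac{S(\xi)}{S(0)}f_X\Big\|\to0.
$$

Choose $\xi$ that attains $s$. For $a<\max|f|$, take a closed ball in the interior of $\mathcal X$ on which $|f|>a$. For large $M$, it contains at least a fixed positive fraction of the samples. At one of them, $|(f-If)(z+\Delta\xi)|\ge sa-o(1)$. ∎

## 5.2 Theoretical Analysis

A *Gaussian mixture* is a kernel $k(u)=\int e^{-t|u|^2}d\mu(t)$ with a probability measure $\mu$ on $(0,\infty)$. The SE kernels and all Matérn kernels are integrable Gaussian mixtures.

**Theorem 3.** *Let $k$ be integrable and satisfy Assumption 1.*

*(a) If $n\ge4$, then $s\ge1/\kappa_\infty$.*

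*(b) If $k$ is a Gaussian mixture, then in every dimension $1<\kappa_\infty<\infty$, and $s$ lies in the closed interval with endpoints*

$$
\frac1{\kappa_\infty}\qquad\text{and}\qquad1-\big(1-\kappa_\infty^{-4/n}\big)^{n/4}.\tag{5.1}
$$

*For each prescribed $\kappa_\infty\in(1,\infty)$, an SE kernel attains the second endpoint, and mixtures of two SE kernels attain every interior value. In particular, $s=1/\kappa_\infty$ for all integrable Gaussian mixtures if $n=4$, and (a) is sharp for every $n\ge4$.*

*Proof.* **Part 1.** Since $\chi(z)=e^{-2\pi i\langle\sigma,z\rangle}$, Lemma 1 states that $S(0)-S(\sigma)=\Lambda(\sigma)$. With $S(0)=\Lambda(0)$, we get $s\ge\Lambda(\sigma)/\Lambda(0)\ge1/\kappa_\infty$. This proves (a).

**Part 2.** For $q=e^{-t}$, let

$$
\theta_2=\sum_{z\in\mathbb Z}q^{(z+1/2)^2},\qquad\theta_3=\sum_{z\in\mathbb Z}q^{z^2},\qquad\theta_4=\sum_{z\in\mathbb Z}(-1)^zq^{z^2}.
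$$

Jacobi's triple product gives

$$
\sum_{z\in\mathbb Z}q^{z^2}e^{2\pi i\omega z}=\prod_{j\ge1}(1-q^{2j})\big(1+2q^{2j-1}\cos2\pi\omega+q^{4j-2}\big).
$$

This function of $\omega$ is positive, largest at $0$, and smallest at $1/2$. By Poisson summation, the same holds for $\xi\mapsto\sum_zq^{(z+\xi)^2}$. Taking products over the coordinates and integrating in $t$, we obtain

$$
\frac1{\kappa_\infty}=\frac{\int\theta_4^n\,d\mu}{\int\theta_3^n\,d\mu},\qquad1-s=\frac{\int\theta_2^n\,d\mu}{\int\theta_3^n\,d\mu}.
$$

Thus $(1/\kappa_\infty,1-s)$ is the average of the points $((\theta_4/\theta_3)^n,(\theta_2/\theta_3)^n)$ under the probability measure proportional to $\theta_3^n\,d\mu$.

Lemma 1 for the four-dimensional Gaussian gives $\theta_2^4+\theta_4^4=\theta_3^4$. So these points lie on the graph of

$$
F(a)=(1-a^{4/n})^{n/4},\qquad0<a<1.
$$

They cover the graph, since $\theta_4/\theta_3$ tends to $0$ as $t\to0$ and to $1$ as $t\to\infty$.

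The function $F$ is strictly concave for $n<4$, affine for $n=4$, and strictly convex for $n>4$. By Jensen's inequality, the average lies between the graph and its chord $1-a$. This is (5.1).

Point masses $\mu$ give the points of the graph. Through a point strictly between graph and chord, draw the line parallel to the chord. It meets the graph on both sides of the point, so a measure with two atoms attains it. ∎

For example, at $\kappa_\infty=10^8$ the SE kernel has $s\approx5\cdot10^{-17}$ for $n=2$, $s=10^{-8}$ for $n=4$, and $s\approx2\cdot10^{-4}$ for $n=8$. The thesis prefers the Matérn kernel for $n=2$ because it is better conditioned at equal length scale. At equal condition number on the infinite grid, the SE kernel has the smaller saturation error.

For $n\ge4$, large grids on the sub-domains cannot improve the exponent $n$ in the sample bound of [1], even for an affine control law.

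**Corollary 1.** *Let $n\ge4$, and let $k$ be as in Theorem 3 with $\kappa_\infty<\infty$. Let $f$ be affine with Lipschitz constant $L>0$ in the $\infty$-norm. There is an $M_0$ with the following property. Partition $\mathcal X$ into cubes, each carrying a uniform grid of spacing $\Delta_a$ with at least $M_0$ samples per axis. On each cube, interpolate the mean-shifted data with $k(\cdot/\Delta_a)$ and add the mean back. If the uniform error is at most $\overline\epsilon$, there are at least $\big(L/(3\kappa_\infty\overline\epsilon)\big)^n$ cubes.*

*Proof.* Rescale a cube of width $w$ to $\mathcal X$. The shifted ground truth becomes $wg$, where $g(x)=\langle\nabla f,x-\tfrac12\mathbf 1_n\rangle$ and $\max|g|=L/2$. By Proposition 2 and Theorem 3(a), the error is at least $wL/(3\kappa_\infty)$ once $M\ge M_0$. Hence every cube has width at most $3\kappa_\infty\overline\epsilon/L$, and comparing volumes finishes the proof. ∎

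# 6 Unequal Length Scales

This section shows that the lower bound depends on using the same length scale in all coordinates, as Assumption 1 does.

**Theorem 4.** *Let $n\ge1$ and $D=\operatorname{diag}(\ell_1,\dots,\ell_n)$, where $\ell_i>0$ and $\ell_1^2,\dots,\ell_n^2$ are linearly independent over $\mathbb Q$. There is a kernel $b$ satisfying Assumption 1 such that the covariance matrices of $b(D^{-1}\cdot/\Delta)$ have condition numbers bounded uniformly in $M$. For every $\nu>0$, the interpolant satisfies $\sup_{\mathcal X^\circ}|f-If|\le C\Delta^\nu\|f\|_\nu$, with $C$ depending on $n$, $\nu$, and $D$.*

*Proof.* Let $\mathcal N=\{|Dj|:j\in\mathbb Z^n\setminus\{0\}\}$, a closed discrete set of positive radii.

**Part 1: Every $\omega$ has an integer translate with $|D(\omega+j)|\notin\mathcal N$.** Suppose not, and put $P(j)=\sum_i\ell_i^2(\omega_i+j_i)^2$. Then $P(0)$ and $2\ell_i^2\omega_i=P(e_i)-P(0)-\ell_i^2$ are integer combinations of $\ell_1^2,\dots,\ell_n^2$. Write

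$$
P(0)=\sum_ld_l\ell_l^2,\qquad2\ell_i^2\omega_i=\sum_lc_{il}\ell_l^2.
$$

By linear independence, $d_l+\sum_ic_{il}j_i+j_l^2$ is a perfect square for all $l$ and all $j\in\mathbb Z^n$. Nonnegativity forces $c_{il}=0$ for $i\ne l$.

Then $(2j_l+c_{ll})^2+4d_l-c_{ll}^2$ is a perfect square for all $j_l$. For large $j_l$, this forces $c_{ll}^2=4d_l$. Hence $\omega_l=c_{ll}/2$ is an integer for every $l$. But then $j=-\omega$ gives the radius $0\notin\mathcal N$, a contradiction.

**Part 2: The kernel.** By Part 1 and compactness of $[0,1]^n$, a finite sum of radial bumps gives a smooth, compactly supported $\Psi_1=\psi_1(|\cdot|)\ge0$ on $\mathbb R^{n+2}$ with

$$
\operatorname{supp}\psi_1\cap\mathcal N=\emptyset,\qquad\sum_{j\in\mathbb Z^n}\psi_1(|D(\omega+j)|)>0\quad\forall\omega\in\mathbb R^n.\tag{6.1}
$$

To make the kernel decreasing, we add a term supported near the origin. The function $H(x)=\sup_{|y|\ge|x|-1}|\hat\Psi_1(y)|$ is radial, nonnegative, and rapidly decreasing. So $\hat H$ is smooth and radial, with $\hat H(0)>0$.

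Take $\beta$ as in Lemma 2, with $R<\min\mathcal N$ so small that $\hat H>0$ on the ball of radius $R$. Then $\Psi_0=(\beta*\beta)\hat H$ is nonnegative, and

$$
\hat\Psi_0(x)=(\hat\beta^2*H)(x)\ge|\hat\Psi_1(x)|\int_{|u|\le1}\hat\beta(u)^2du.
$$

For large $a$, the function $\Psi=\Psi_1+a\Psi_0$ has $\hat\Psi\ge0$, and its profile $\psi$ still satisfies (6.1). By (4.1), the kernel $b$ with $\hat b=\psi(|\cdot|)$ satisfies Assumption 1 after normalization.

**Part 3: The error.** The function $k=b(D^{-1}\cdot)$ has $\hat k(\omega)$ proportional to $\psi(|D\omega|)$. By (6.1), its symbol is positive. Since $\operatorname{supp}\psi$ has positive distance from $\mathcal N$, we also have $\Lambda=\hat k$ near the origin. Proposition 1 applies to a multiple of $k$, with $B=1$ and $\eta=0$. ∎

The matrix $D$ can be arbitrarily close to the identity. Equivalently, one may keep the kernel radial and stretch the grid. Theorem 1 therefore has no extension to general quasi-uniform sample sets.

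# 7 Summary and Outlook

We determined, up to constants, the best worst-case interior accuracy of radial kernel interpolation on a cubic grid under a sufficiently large bound on the spectral condition number. Up to dimension three, a suitable kernel attains the optimal Sobolev rate with a bounded condition number. From dimension four on, a reflection of the grid ties the error to a checkerboard eigenvalue. No radial kernel then has a worst-case error of smaller order than $1/\overline\kappa$. In these dimensions, arbitrary accuracy at bounded condition number needs a further device, such as the partitioning of ALKIA-X or unequal length scales.

Our upper bounds use all samples of the grid and control the error only on the inner cube. They assume Sobolev regularity, which MPC laws may lack where the active constraints change. We have not optimized the constants or tested the kernels numerically. Two questions remain open: whether the optimal rate for $n=2,3$ can be retained up to the boundary with a bounded condition number, and how small the condition number can be in these dimensions when the saturation error is zero.
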